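# The Worst-Case Regret of the Yule–Walker Forecaster

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ARIMA algorithms are tested against a classical baseline, which solves the Yule–Walker equations on all past differences before every prediction. The online algorithms come with regret bounds, while the baseline has none. In this paper, we determine its worst-case regret. For window length $m$, horizon $T$, bounded differences and the squared loss, the regret is

$$T\,\operatorname{sech}^{2m}\!\Big(\frac{\ln T}{2m}\Big)\ln T$$

up to factors polynomial in $m$. The upper bound holds against all coefficient vectors, and the lower bound holds even against the zero vector. Thus, for each fixed window, the untuned baseline has logarithmic regret on every bounded sequence, with worst-case constant $4^{m+o(m)}$. For the windows $m=\Theta(\log T)$ used in online ARIMA theory, the regret is an explicit power of $T$, about $T^{0.76}$ when $m=\ln T$. We also show that the regret is polylogarithmic on invertible ARIMA models with martingale noise.

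## Introduction

An autoregressive integrated moving average (ARIMA) model can be learned online without estimating its noise terms. One differences the series and then learns an autoregression with a window of length $O(\log T)$. Liu et al. (2016), extending Anava et al. (2013), do this with the Online Newton Step and call the result ARIMA-ONS. In their experiments, they compare it with the Yule–Walker estimator, refitted on the whole history in each round and regarded as a batch method.

However, this baseline is itself an online algorithm. With window $m$, it stores $O(m)$ numbers and takes $O(m^2)$ operations per round. It has no learning rate, regularizer or decision set, and it always fits a stationary model. It is therefore natural to ask: *is the Yule–Walker forecaster a no-regret algorithm, and what is its regret?*

The usual analysis of online least squares does not settle this. Yule–Walker estimation is least squares on a series continued by zeros. The continuation adds a penalty that changes completely from round to round and that the adversary controls.

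**Our Contributions.** We answer the question for all $m$ and all $T\ge 2m+4$, up to factors polynomial in $m$. The answer is governed by

$$\Psi_m(T)=\Big(\frac{2}{1+T^{-1/m}}\Big)^{2m}=T\operatorname{sech}^{2m}\Big(\frac{\ln T}{2m}\Big).\tag{1}$$

Theorem 1 bounds the regret by $O(m^5\Psi_m(T)\ln T)$ on every bounded sequence. Theorem 2 gives a matching lower bound against the forecaster that predicts every difference to be zero. Theorem 3 shows that the regret is $O(\log^4T)$ on an invertible ARIMA model with martingale noise. Hence, for logarithmic windows, ARIMA-ONS has a polynomial advantage over the baseline under adversarial noise, and at most a polylogarithmic one under the stochastic model.

We next discuss earlier work and set up the problem. We then state and prove the three theorems, and close with open questions.

## Related Work

The statistical weaknesses of the Yule–Walker estimator are well documented. Its bias of order $1/T$ can be much larger than that of least squares (Tjøstheim and Paulsen 1983; Shaman and Stine 1988), and it suffers from spectral leakage (Dahlhaus 1988). Our lower bound exploits the same end effect. Results for growing order include Jirak (2012) and Kley, Preuß, and Fryzlewicz (2019). All of these works assume a stochastic model.

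We borrow two classical ideas from signal processing. One is the description of the estimator as zero-padded least squares (Makhoul 1975). The other is the control of Toeplitz inverses by reflection coefficients (Cybenko 1980).

For individual sequences, logarithmic regret is known for regularized least squares and its variants (Singer and Feder 1999; Vovk 2001; Azoury and Warmuth 2001) and for the Online Newton Step (Hazan, Agarwal, and Kale 2007). Later work on dynamical systems also analyzes regularized least squares (Ghai et al. 2020; Marsden and Hazan 2026; Pai and Zheng 2026).

The closest result concerns $m=1$, where Yule–Walker coincides with the unregularized Vovk–Azoury–Warmuth forecaster. Chen et al. (2026) show that logarithmic regret, uniform over comparators and features, is achievable in dimension one. They also show that no sublinear bound of this kind holds for general features in higher dimension. An analysis for $m\ge2$ must therefore use the structure of lagged features. To our knowledge, neither upper nor lower worst-case regret bounds were known for Yule–Walker in that case.

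## Online Yule–Walker Prediction

### Time Series Modeling

Fix a differencing order $d$ and let $y_t=\nabla^dX_t$. We assume $|y_t|\le1$, set $y_t=0$ for $t\le0$, and write $x_t=(y_{t-1},\dots,y_{t-m})$. A vector $a\in\mathbb R^m$ gives the ARIMA$(m,d,0)$ prediction

$$\tilde X_t(a)=-a\cdot x_t+\sum_{i=0}^{d-1}\nabla^iX_{t-1}.$$

Its error is $y_t+a\cdot x_t$, so its cumulative loss is $L_t(a)=\sum_{s\le t}(y_s+a\cdot x_s)^2$.

We identify sequences with power series, and call $p=(1,a)$, or $p(z)=1+\sum_ia_iz^i$, the *filter* of $a$. We write $|v|$ for the Euclidean norm of a vector, $\|v\|_W^2=v^\top Wv$, and $\|f\|$ for the $\ell_2$ norm of a series. Integrals are over the unit circle $z=e^{i\omega}$ with normalized measure.

### The Yule–Walker Algorithm

Let $c_t(j)=\sum_{s\le t}y_sy_{s-j}$. Let $G_t$ and $R_t$ be the Toeplitz matrices with entries $c_t(|i-j|)$, of sizes $m+1$ and $m$ respectively. We call $G_t$ the *Gram matrix*. Algorithm 1 is the standard estimator, without tapering or mean removal.

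**Algorithm 1** ARIMA-YW$(m,d)$

> Set $a_0=0$. For $t=1,\dots,T$:
> 1. Predict $\tilde X_t(a_{t-1})$.
> 2. Receive $X_t$ and incur the loss $r_t^2$, where $r_t=y_t+a_{t-1}\cdot x_t$.
> 3. Update $c_t(0),\dots,c_t(m)$.
> 4. Set $a_t=-R_t^{-1}(c_t(1),\dots,c_t(m))^\top$, or $a_t=0$ if $c_t(0)=0$.

The vector $a_t$ minimizes $F_t(a)=p^\top G_tp=\|p(z)\sum_{s\le t}y_sz^s\|^2$. We denote the minimum by $E_t$. Separating the coefficients beyond time $t$ gives

$$F_t(a)=L_t(a)+a^\top M(x_{t+1})a,\qquad a^\top M(x)a=\sum_{j=1}^m\Big(\sum_{i=j}^ma_i\,x[i-j+1]\Big)^2,\tag{2}$$

where $x[i]$ is the $i$-th coordinate of $x$. The term $j=1$ is $(a\cdot x)^2$. Taking the trace shows that $0\preceq M(x)\preceq m|x|^2I$.

We consider the regret against all coefficient vectors and the regret against zero:

$$\mathrm{Reg}_T=\sum_{t=1}^Tr_t^2-\min_{a\in\mathbb R^m}L_T(a),\qquad \mathrm{Reg}^0_T=\sum_{t=1}^T(r_t^2-y_t^2).$$

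The regret against any set containing $0$, such as the decision set of ARIMA-ONS, lies between the two.

### Main Theoretical Results

By Eq. 1, $1\le\Psi_m(T)\le\min(T,4^m)$, and $\Psi_m(T)/T$ decreases for $T\ge1$. We begin with the upper bound.

**Theorem 1.** *For all $m,T\ge1$ and every sequence with $|y_t|\le1$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le60\,m^4\ln(1+4^mT)\,\Psi_m(T).$$

*Proof.* Write $\Psi=\Psi_m(T)$, $K=2m^3\Psi$ and $\lambda=4^{-m}$. We compare the algorithm with ridge regression. Define

$$\Phi_t(a)=L_t(a)+\lambda|a|^2,\qquad\phi_t=\min_a\Phi_t(a),\qquad\Delta_t=\Phi_t(a_t)-\phi_t.\tag{3}$$

Lemmas 1 and 2, proven below, give $r_t^2\le4\Psi\le2K$ and $\Delta_t\le6K^2/(K+\phi_t)\le6K$.

**Step 1:** Let $V_t=\lambda I+\sum_{s\le t}x_sx_s^\top$ and $\ell_t=x_t^\top V_t^{-1}x_t$. Since $1-\ell_t=\det V_{t-1}/\det V_t$, we have

$$\sum_{t\le T}\ell_t\le\ln\det(V_T/\lambda)\le H:=m\ln(1+T/\lambda).\tag{4}$$

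Let $\hat r_t$ be the error at time $t$ of the minimizer of $\Phi_{t-1}$. The Sherman–Morrison formula and Cauchy–Schwarz give

$$\delta_t:=\phi_t-\phi_{t-1}=(1-\ell_t)\hat r_t^2,\qquad(r_t-\hat r_t)^2\le\frac{\ell_t}{1-\ell_t}\Delta_{t-1}.$$

Hence $(1-\ell_t)r_t^2\le(\sqrt{\delta_t}+\sqrt{\ell_t\Delta_{t-1}})^2$, which implies

$$r_t^2\le\delta_t+8K\ell_t+2\sqrt{\ell_t\,\delta_t\Delta_{t-1}}.\tag{5}$$

**Step 2:** Evaluating $\Phi_t$ at $a_{t-1}$ gives $\delta_t\le\Delta_{t-1}+r_t^2\le8K$. Thus $K+\phi_t\le9(K+\phi_{t-1})$. Since $\phi_T\le T$,

$$\sum_t\delta_t\Delta_{t-1}\le54K^2\sum_t\frac{\phi_t-\phi_{t-1}}{K+\phi_t}\le54K^2\ln(1+T)\le54K^2H.$$

Summing Eq. 5 and applying Cauchy–Schwarz yields $\sum_tr_t^2\le\phi_T+23KH$. Finally, $\lambda|a_T|^2\le1$ by Lemma 1, so Lemma 2 with $\lambda=0$ gives

$$\phi_T\le L_T(a_T)+1\le\min_aL_T(a)+6K+1.$$

As $H\ge1$, we conclude that $\mathrm{Reg}_T\le30KH$. □

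The first lemma explains Eq. 1: a fitted filter can be large only if its fitted error is small.

**Lemma 1.** *For each $t\le T$ there is a number $\Pi_t\in[1,4^m]$ such that*

$$|a_t|^2\le\Pi_t,\qquad R_t\succeq\frac{E_t}{m\Pi_t}I,\qquad\min(\Pi_t,E_t)\le\Psi.$$

*Moreover, $r_t^2\le4\Psi$ for $1\le t\le T$.*

*Proof.* If $c_t(0)=0$, take $\Pi_t=1$. Otherwise $G_t$ is positive definite. The Levinson–Durbin recursion (Makhoul 1975) gives the optimal filters $P_j$ and errors $E^{(j)}$ of orders $j\le m$ as

$$P_j(z)=P_{j-1}(z)+k_jz^jP_{j-1}(1/z),\qquad E^{(j)}=(1-k_j^2)E^{(j-1)},\tag{6}$$

with $P_0=1$, $E^{(0)}=c_t(0)\le T$ and $|k_j|<1$. Put $\Pi_t=\prod_j(1+|k_j|)^2$. Every $P_j$ has $\ell_1$ norm at most $\sqrt{\Pi_t}$. The reversed filters of orders $0,\dots,m-1$ form an $R_t$-orthogonal basis with squared norms $E^{(j)}$. Therefore

$$\operatorname{tr}R_t^{-1}=\sum_{j<m}\|P_j\|^2/E^{(j)}\le m\Pi_t/E_t.$$

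This proves the first two claims.

Let $u$ and $v$ be the geometric means of the numbers $1+|k_j|$ and $1-|k_j|$. Then $u+v\le2$, $\Pi_t=u^{2m}$ and $E_t\le T(uv)^m$. Let $\alpha=2/(1+T^{-1/m})\ge1$. If $\Pi_t>\Psi$, then $u>\alpha$, and

$$uv\le u(2-u)\le\alpha(2-\alpha)=\alpha^2T^{-1/m}.$$

In that case $E_t\le\alpha^{2m}=\Psi$.

Lastly, the $\ell_1$ bound gives $|r_{t+1}|\le\sqrt{\Pi_t}$, and Eq. 2 gives $|r_{t+1}|\le1+\sqrt{E_t}$. One of these bounds is at most $2\sqrt\Psi$. □

**Lemma 2.** *For any $\lambda\in[0,4^{-m}]$, the quantities in Eq. 3 satisfy $\Delta_t(K+\phi_t)\le6K^2$.*

*Proof.* We have $\phi_t+\Delta_t=\Phi_t(a_t)\le E_t+1$. If $E_t\le K$, then $\phi_t$ and $\Delta_t$ are both at most $2K$, and the claim follows.

Suppose $E_t>K$. By Lemma 1, $\Pi_t\le\Psi$ and $R_t\succeq\frac{E_t}{m\Psi}I\succeq2m^2I$. Write $M=M(x_{t+1})\preceq m^2I$. The quadratic function $\Phi_t$ has matrix $R_t+\lambda I-M\succeq\frac{E_t}{2m\Psi}I$. Half its gradient at $a_t$ is $(\lambda I-M)a_t$, which has norm at most $m^2\sqrt\Psi$. Hence $\Delta_t\le2m^5\Psi^2/E_t\le K^2/E_t$, while $K+\phi_t\le3E_t$. □

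We now turn to the lower bound. Every sequence with $|y_t|\le1$ is an ARIMA$(0,d,0)$ series with bounded adversarial noise, and $\mathrm{Reg}_T^0$ is the regret against that generating model.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $m\ge1$ and $T\ge2m+4$, some sequence with $|y_t|\le1$ forces*

$$\mathrm{Reg}^0_T\ge(2m)^{-C}\,\Psi_m(T)\ln T.$$

We need some notation. We write $f\lesssim g$ if $f\le(2m)^Cg$ for an absolute constant $C$. A quantity is *negligible* if its size is at most $e^{-m^2}(2m)^{O(m)}$. For large $m$, it is then below any given threshold of the form $(2m)^{-O(m)}$.

A *block* is a finite sequence in $[-1,1]$ that ends with $m$ zeros, written $0^m$. Gram matrices add when blocks are concatenated, and the first entry of each block is forecast as zero. Taken alone, a nonzero block has matrices $G,R$, a minimizer $a$ and a minimum $E$. With $e_s=y_s+a\cdot x_s$, it satisfies

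$$\sum_sx_sx_s^\top=R,\qquad\sum_se_sx_s=0,\qquad\sum_se_s^2=E.\tag{7}$$

We define the *gain* of the block, and the *surplus* of the algorithm at time $t$, by

$$\kappa=-2\sum_se_s\,x_s^\top R^{-1}M(x_s)a,\qquad D_t=\sum_{s\le t}r_s^2-E_t.$$

The adversary will build up surplus by repeating a block of large gain. It will then erase all sample correlations, which turns the surplus into regret against zero.

*Proof of Theorem 2.* Appending zeros cannot decrease $\mathrm{Reg}^0$, so a sequence of length at most $T$ suffices. Let $C_0$ be a large absolute constant, to be fixed last.

**Step 1:** Suppose $\Psi_m(T)\le(2m)^{C_0}$. Repeat the block $(1,1,0^m,1,-1,0^m)$, whose Gram matrix is $4I$. Every entry $+1$ is forecast as zero. After $n$ complete copies, the next entry $-1$ is forecast as $(R_t^{-1})_{11}\ge1/(4n+3)$, which adds at least $2/(4n+3)$ to $\mathrm{Reg}^0$. The zero entries add nonnegative amounts. Summing over $\lfloor T/(2m+4)\rfloor\ge1$ copies gives $\mathrm{Reg}_T^0\gtrsim\ln T$, as required.

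**Step 2:** Now suppose $\Psi_m(T)>(2m)^{C_0}$. This forces $m>C_0/2$, so $m$ is large. Put $S=T/(2m)^{C_2}$, with $C_2$ chosen below. For $C_0$ large enough, $S\ge1$ and $\Psi_m(S)\ge(2m)^{-C_2}\Psi_m(T)$, so Lemmas 5 and 6 below apply. They give numbers $0<\sigma\le1\le A$ with

$$A^2\gtrsim\Psi_m(S),\qquad A^2/\sigma^2\lesssim S,\qquad A/\sigma\le(8m)^m.\tag{8}$$

They also give two blocks $B_0,B_1$ of length $\lesssim1$ with the same Gram matrix, such that

$$c(0)\le1,\quad|a|\le2A,\quad R\succeq\frac{\sigma^2}{2A^2}I,\quad E-\sigma^2\text{ is negligible},\quad\kappa:=\kappa(B_1)\gtrsim A^2.\tag{9}$$

The first entry of $B_0$ is $\sigma$.

By Eq. 9, the coefficient of $n^{-2}$ in Lemma 3 is $\lesssim A^4/\sigma^2$. So there is a positive integer $n_0\lesssim A^2/\sigma^2$ such that a copy of $B_1$ played after $n\ge n_0$ of these blocks raises the surplus by at least $\kappa/(2n)$.

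Play $n_0$ copies of $B_0$. Each costs at least $\sigma^2$ on its first entry, so the surplus is then at least $-n_0(E-\sigma^2)\ge-1$. Next play $N-n_0$ copies of $B_1$. The surplus becomes at least $\frac\kappa2\ln(N/n_0)-1$.

**Step 3:** Apply Lemma 4 with an integer $J\lesssim1$ such that $(1+4A^2)/J\le\kappa/10$. The full sequence has length at most $(2m)^{C_3}N$. None of the constants so far depends on $C_2$ or $C_0$.

Take $N=\lfloor T/(2m)^{C_3}\rfloor$. Since $n_0\lesssim S$, we can choose $C_2$ so that $N\ge3n_0$. Then choose $C_0$ so large that the $O(m^3)$ term in Lemma 4, plus one, is at most $\kappa/10$. We obtain

$$\mathrm{Reg}_T^0\ge\frac\kappa2\ln\frac N{n_0}-\frac\kappa5\ge\frac{3\kappa}{10}\ln\frac N{n_0}.$$

Here $\kappa\gtrsim\Psi_m(T)$. By the last bound in Eq. 8, $\ln(N/n_0)\ge\max\{1,\ln T-O(m\ln2m)\}\gtrsim\ln T$. □

We now prove the four lemmas used above.

**Lemma 3.** *Let a block have data $G,R,a,E,\kappa$, with $R\succeq\mu I$ and $\mu>0$. If it is appended to blocks whose total Gram matrix is $nG$, with $n\ge1$, the surplus grows by at least*

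$$\frac\kappa n-\frac2{n^2}\Big(1+\frac{m^2}\mu\Big)\sqrt{mE}\,\Big(\sqrt{mE}+\frac{m^2|a|}{\sqrt\mu}\Big).$$

*Proof.* Consider the objective just before entry $s$ of the block. By Eq. 2, its matrix is $nR+Z_s$, where $0\preceq Z_s\preceq R+m^2I\preceq(1+m^2/\mu)R$. Half its gradient at $a$ is

$$v_s=\sum_{u<s}e_ux_u+M(x_s)a.$$

Thus $r_s=e_s-x_s^\top(nR+Z_s)^{-1}v_s$. Over the block, $E_t$ grows by $E=\sum_se_s^2$. So the surplus grows by at least $-2\sum_se_sx_s^\top(nR+Z_s)^{-1}v_s$.

If we replace the inverse by $(nR)^{-1}$, then by $\sum_se_sx_s=0$ this expression becomes

$$\frac1n\Big(\kappa+\sum_se_s^2\|x_s\|_{R^{-1}}^2\Big)\ge\frac\kappa n.$$

The replacement changes it by at most $2n^{-2}(1+m^2/\mu)\sum_s|e_s|\,\|x_s\|_{R^{-1}}\|v_s\|_{R^{-1}}$. By Eq. 7, $\sum_s|e_s|\,\|x_s\|_{R^{-1}}\le\sqrt{mE}$. It follows also that $\|v_s\|_{R^{-1}}\le\sqrt{mE}+m^2|a|/\sqrt\mu$. □

**Lemma 4.** *Let $N,J$ be positive integers. Suppose a concatenation of blocks has $c(0)\le N$, fitted filter $p$ and surplus $D$. It can be extended by $O(m^2JN)$ entries so that $\mathrm{Reg}^0\ge D-|p|^2/J-O(m^3)$.*

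*Proof.* First append $JN$ copies of $(J^{-1/2},0^m)$. Each adds $I/J$ to the Gram matrix. If $p'$ and $p''$ are the filters before and after one copy, the algorithm loses exactly $|p''|^2/J$ on it, while $E_t$ grows by at most $|p'|^2/J$. These differences telescope, so the surplus falls by at most $|p|^2/J$. From now on $G_t\succeq NI$.

Next, for each lag $1\le j\le m$, append $\lfloor|c(j)|\rfloor\le N$ copies of

$$(1,\,0^{j-1},\,-\operatorname{sign}c(j),\,0^m).$$

Each copy changes only $c(0)$ and $c(j)$. Throughout, $c_t(0)\le2(m+1)N$. So the filter $p'$ at the start of a copy satisfies $|p'|^2\le E_t/N\le2(m+1)$.

Every prefix of the copy has a Gram matrix of norm at most $4$. Hence the algorithm's filter stays within $4|p'|/N$ of $p'$. Let $e'_s$ be the errors of $p'$ on the copy. Then $\sum_se_s'^2\le4|p'|^2$ and $\sum_s|x_s|^2=2m$, so

$$\sum_sr_s^2\ge\sum_se_s'^2-16|p'|^2\sqrt{2m}/N.$$

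Since $E_t$ grows by at most $\sum_se_s'^2$, the at most $mN$ copies lower the surplus by $O(m^3)$ in total.

At the end, $|c_t(j)|<1$ for $1\le j\le m$, and $R_t\succeq NI$. Therefore $D_t-\mathrm{Reg}_t^0=c_t(0)-E_t\le m/N$. □

It remains to construct the blocks. Assume that $S\ge1$ and $\Psi_m(S)\ge(2m)^{C_1}$ for a sufficiently large absolute constant $C_1$. In particular, $m$ is large. Set

$$m_2=\lceil24\ln m\rceil,\qquad m_1=m-1-m_2,\qquad\rho=1-\frac1{2m},\qquad\nu=5m^3.$$

Choose $k\in[0,1)$ with $\big(\frac{1+k}{1-k}\big)^{m_1}=S$. Let $P=P_{m_1}$ be given by Eq. 6 with every $k_j=k$. It has nonnegative coefficients, and $P(1)^2=(1+k)^{2m_1}=\Psi_{m_1}(S)$. By standard properties of this recursion, $P$ has no zero in the closed unit disk, and $\|1/P\|^2=(1-k^2)^{-m_1}$. Define

$$Q(z)=P(\rho z)(1+z/2)^{m_2},\qquad A=Q(1),\qquad\sigma=\|1/Q\|^{-1},\qquad h=\sigma/Q.$$

Then $\deg Q<m$, $\|h\|=1$ and $\sigma=h_0\le1$. Also $|Q|\le A$ on the closed disk.

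Write $Q=(1,\bar a)$ with $\bar a\in\mathbb R^m$, so that $|\bar a|\le A$. Let $\Gamma$ be the $m\times m$ Toeplitz matrix with $w^\top\Gamma w=\|wh\|^2$, and put $\|x\|_*=\|x\|_{\Gamma^{-1}}$. Since $(\sigma/A)^2I\preceq\Gamma\preceq mI$, the cubic form $\chi(x)=x^\top\Gamma^{-1}M(x)\bar a$ satisfies

$$|\chi(x)|\le m^2(A^2/\sigma)\|x\|_*^3.\tag{10}$$

The main point of the next lemma is that Eq. 10 is nearly attained.

**Lemma 5.** *Eq. 8 holds, $\sum_{j\ge\nu}|h_j|$ is negligible, and $\max_{\|x\|_*\le1}|\chi(x)|\gtrsim A^2/\sigma$.*

*Proof.* **Step 1:** As $\rho^m\ge1/2$, we have $P(1)/2\le A\le(3/2)^{m_2}P(1)$. The base in Eq. 1 is at most $2$ and nonincreasing in $m$, so $\Psi_m(S)\le4^{m_2+1}\Psi_{m_1}(S)$. This gives $A^2\gtrsim\Psi_m(S)$. Next, $\|1/Q\|\le2^{m_2}\|1/P\|$, which gives $A^2/\sigma^2\le9^{m_2}S\lesssim S$.

All zeros of $Q$ have modulus at least $1/\rho$. Hence $A\le2^m$, and $|Q(z)|\ge(4m)^{-m}$ for $|z|\le1+\frac1{4m}$. This gives $A/\sigma\le(8m)^m$. Cauchy's estimate gives $|h_j|\le(4m)^me^{-j/(5m)}$, so the tail of $h$ is negligible.

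**Step 2:** Since $\int|h|^2=1$, some $\zeta$ on the unit circle has $|h(\zeta)|\ge1$, that is, $|Q(\zeta)|\le\sigma$. Let $x'$ and $x''$ be the real and imaginary parts of $(1,\zeta,\dots,\zeta^{m-1})$.

For any real polynomial $w$ of degree below $m$, we have $\|w\|\le(A/\sigma)\|wh\|$. By Step 1, the coefficients of $wh$ with index at least $\nu+m$ therefore have $\ell_1$ norm at most $\|wh\|$. Consequently

$$|w(\zeta)|\le|w(\zeta)h(\zeta)|\le(\sqrt{\nu+m}+1)\|wh\|.$$

By duality, $\|x'\|_*,\|x''\|_*\lesssim1$.

**Step 3:** Now take $w=(Q_0,\dots,Q_{m-1})$, for which $\|w\|_\Gamma=\|Qh\|=\sigma$. Put $\tau_j=\sum_{i\ge j}Q_i\zeta^{i-j}$, so that

$$\tau(z):=\sum_{j\ge1}\tau_jz^{j-1}=\frac{Q(z)-Q(\zeta)}{z-\zeta}.$$

At $x=x'+ix''$, the $j$-th inner sum in Eq. 2 equals $\tau_j$ for the vector $\bar a$, and $\tau_{j-1}$ for the vector $w$. Therefore

$$w^\top\big(M(x')+M(x'')\big)\bar a=\operatorname{Re}(\tau_0\overline{\tau_1})+\int|\tau|^2\cos\omega.\tag{11}$$

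The first term has size at most $A$. Since $|\tau(1)|\ge(A-1)/2\ge A/4$, we have $\int|\tau|^2\ge A^2/(16m)$.

On the arc $\cos\omega\le1/2$, the factor $(1+z/2)^{m_2}$ ensures that $|Q|\le(7/9)^{m_2/2}A\le Am^{-3}$. Also $|Q(\zeta)|\le1\le Am^{-3}$, and $|Q'|\le mA$ on the disk. So on this arc

$$|\tau(z)|\le A\min\{m,\;2m^{-3}/|z-\zeta|\}.$$

Using $|e^{i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$, the integral of $|\tau|^2$ over the arc is at most $2A^2/m^2$. Hence Eq. 11 is at least

$$\frac{A^2}{32m}-\frac{3A^2}{m^2}-A\ge\frac{A^2}{64m}.$$

For one choice of $x\in\{x',x''\}$, the vector $g=M(x)\bar a$ thus satisfies $\|g\|_*\ge A^2/(128m\sigma)$.

**Step 4:** Let $v=g/\|g\|_*$. Since $|g|\lesssim A$, we have $|v|\lesssim\sigma/A$. The derivative of $\chi(x+\theta v)$ at $\theta=0$ is

$$\|g\|_*+x^\top\Gamma^{-1}\,\frac{d}{d\theta}M(x+\theta v)\bar a\,\Big|_{\theta=0}.$$

The second term has size at most $\|x\|_*(A/\sigma)\cdot2m|x||v|A\lesssim A$. For $C_1$ large, this is at most half of the first term. By Bernstein's inequality, a cubic polynomial $f$ satisfies $|f'(0)|\le3\max_{[-1,1]}|f|$. So $|\chi(x+\theta v)|\gtrsim A^2/\sigma$ for some $|\theta|\le1$. As $\|x+\theta v\|_*\lesssim1$, rescaling finishes the proof. □

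**Lemma 6.** *There are blocks $B_0,B_1$ of length $\lesssim1$ with the same Gram matrix, such that Eq. 9 holds and $B_0$ starts with $\sigma$.*

*Proof.* **Step 1:** Let $n=\nu+m$. For a real polynomial $u$ of degree at most $n$, let $x_s(u)$ be the lag vectors of the series $uh$. The errors of the filter $Q$ on this series are $\sigma u_s$. We therefore define the idealized gain

$$\kappa_*(u)=-2\sigma\sum_{s=0}^nu_s\,\chi(x_s(u)),$$

which is homogeneous of degree four.

We have $x_s(u)=\sum_{j<s}u_j\xi_{s-j}$, where $\xi_i=(h_{i-1},\dots,h_{i-m})$ and $\sum_{i\ge1}\xi_i\xi_i^\top=\Gamma$. Hence $\|x_s(u)\|_*\le\|u\|$, and Eq. 10 gives $|\kappa_*(u)|\lesssim A^2\|u\|^4$. Since the tail of $h$ is negligible, $\sum_{i\le n}\xi_i\xi_i^\top\succeq\Gamma/2$. So every $x$ with $\|x\|_*\le1$ equals $x_n(u)$ for some $u$ with $\|u\|^2\le2$.

**Step 2:** Consider the cubic form $Z=\chi(x_n(u))$ in $u_0,\dots,u_{n-1}$. By Step 1, Lemma 5 and Cauchy–Schwarz, the sum of its squared coefficients is $\gtrsim A^4/\sigma^2$.

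Draw these variables independently and uniformly from $[-1,1]$, and expand $Z$ in products of monic Legendre polynomials. The products of total degree three carry the same coefficients as the corresponding monomials, and their norms are bounded below by an absolute constant. By orthogonality, $\mathbb EZ^2\gtrsim A^4/\sigma^2$. Eq. 10 gives $|Z|\lesssim A^2/\sigma$, so $\mathbb E|Z|\gtrsim A^2/\sigma$.

Now choose the last input adversarially, as $u_n=-\operatorname{sign}Z$. All earlier terms of $\kappa_*$ have mean zero, so $\mathbb E\kappa_*(u)=2\sigma\mathbb E|Z|\gtrsim A^2$. Fix an outcome that attains at least the mean, and put $f=u/(n+2)$. Then $\kappa_*(f)\gtrsim A^2$, and $|f|<1$ on the circle.

**Step 3:** By the Fejér–Riesz theorem, there is a real polynomial $\tilde f$ of degree at most $n$ with $|f|^2+|\tilde f|^2=1$ on the circle. Choose a positive integer $J_1\lesssim1$ with $|\kappa_*(\tilde f)|/J_1\le\kappa_*(f)/2$, and let $b=\sum_{j<\nu}h_jz^j$.

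The block $B_0$ consists of the coefficients of $b$. The block $B_1$ consists of those of $fb$, followed by $J_1$ copies of those of $\tilde fb/\sqrt{J_1}$. Each piece is padded with $m$ zeros. All entries lie in $[-1,1]$ by Cauchy–Schwarz. Both Gram matrices have symbol $|b|^2$, so they agree, and $c(0)\le1$.

This Gram matrix differs negligibly from that of $h$. The latter has minimizer $\bar a$ and minimum $\sigma^2$, because $Qh=\sigma$ is orthogonal to $z^ih$ for $i\ge1$. Since $\|\Gamma^{-1}\|\le(8m)^{2m}$, the differences $R-\Gamma$, $R^{-1}-\Gamma^{-1}$, $a-\bar a$ and $E-\sigma^2$ are all negligible.

In each piece $ub$ of $B_1$, the lag vectors and errors likewise differ negligibly from $x_s(u)$ and $\sigma u_s$. The gain has $\lesssim1$ terms, and each factor in them has size at most $(2m)^{O(m)}$. Thus $\kappa(B_1)$ differs negligibly from

$$\kappa_*(f)+J_1\,\kappa_*\big(\tilde f/\sqrt{J_1}\big)=\kappa_*(f)+\kappa_*(\tilde f)/J_1\gtrsim A^2.\qquad\square$$

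Substituting into Eq. 1, we obtain the following consequences of Theorems 1 and 2.

**Corollary 1.** *Let $W$ be the worst-case regret of Algorithm 1 against any set of coefficient vectors containing $0$.*

1. *For fixed $m$, the lower and upper limits of $W/\ln T$ as $T\to\infty$ both lie between $4^m(2m)^{-O(1)}$ and $4^m(2m)^{O(1)}$.*
2. *If $m/\ln T\to c\in(0,\infty)$, then $W=T^{\theta(c)+o(1)}$, where $\theta(c)=1-2c\ln\cosh\frac1{2c}\in(0,1)$.*
3. *If $m=o(\ln^2T/\ln\ln T)$, then $W=o(T)$. If $\ln^2T\le m\le(\ln T)^{O(1)}$, then $W\ge T/(\ln T)^{O(1)}$.*

Finally, we consider stochastic noise. Let $\epsilon_t=y_t-\mathbb E[y_t\mid y_1,\dots,y_{t-1}]$ be the error of the best possible forecast.

**Theorem 3.** *Suppose that $|y_t|\le1$, and that some fixed $a^\star\in\mathbb R^m$ satisfies $|y_t+a^\star\cdot x_t-\epsilon_t|\le T^{-1/2}$ for all $t\le T$. Put*

$$\Lambda=\sum_{j=1}^m\Big(\sum_{i\ge j}|a_i^\star|\Big)^2,\qquad\lambda=(2^m+|a^\star|)^{-2},\qquad H=m\ln(1+T/\lambda).$$

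*Then $\mathbb E\sum_{t\le T}(r_t^2-\epsilon_t^2)=O\big((\Lambda+H)H\big)$.*

*Proof.* Define $V_t$ and $\ell_t$ as in Eq. 4, with the present $\lambda$. Write $y_t+a^\star\cdot x_t=\epsilon_t+\beta_t$, and let

$$U=\max_{t\le T}\Big\|\sum_{s\le t}(\epsilon_s+\beta_s)x_s\Big\|_{V_t^{-1}}.$$

The terms $\beta_s$ contribute at most $(\sum_s\beta_s^2)^{1/2}\le1$ to $U$. By Hoeffding's lemma, $\epsilon_t$ is conditionally $1$-subgaussian. Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) then states that, with probability at least $1-\eta$,

$$\Big\|\sum_{s\le t}\epsilon_sx_s\Big\|^2_{V_t^{-1}}\le\ln\det(V_t/\lambda)+2\ln(1/\eta)\quad\text{for all }t.$$

Hence $\mathbb EU^2=O(H)$.

Put $w_t=a_t-a^\star$, so that $\lambda|w_t|^2\le1$ by Lemma 1. Expanding $F_t(a_t)\le F_t(a^\star)$ with Eq. 2 gives

$$\|w_t\|_{V_t}^2-1-2U\|w_t\|_{V_t}+(a_t\cdot x_{t+1})^2\le\Lambda.$$

Since $(a^\star\cdot x_{t+1})^2\le\Lambda$, it follows that $\|w_t\|^2_{V_{t+1}}\le4\Lambda+2+4U^2$. By Cauchy–Schwarz and Eq. 4,

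$$\sum_t(w_{t-1}\cdot x_t)^2\le(4\Lambda+2+4U^2)H.$$

Finally, $r_t-\epsilon_t=w_{t-1}\cdot x_t+\beta_t$ depends only on the past, so $\mathbb E(r_t^2-\epsilon_t^2)=\mathbb E(r_t-\epsilon_t)^2$. Summing over $t$ proves the claim. □

**Remark.** Consider a fixed invertible ARIMA model started from zero, with bounded differences and martingale difference noise. The noise distributions may change adversarially over time. Then $\epsilon_t=y_t+\sum_{j\ge1}\pi_jy_{t-j}$, where the $\pi_j$ decay geometrically. Take $a^\star=(\pi_1,\dots,\pi_m)$ and $m=\lceil c\ln T\rceil$, with $c$ large enough for the model. Then $\Lambda=O(1)$ and $H=O(\log^2T)$, so Theorem 3 gives regret $O(\log^4T)$.

With the same window and fully adversarial noise, Corollary 1 gives regret $T^{\theta(c)+o(1)}$. In contrast, the Online Newton Step has polylogarithmic regret against its decision set on every bounded sequence.

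## Conclusion

We determined the worst-case regret of the Yule–Walker forecaster up to factors polynomial in the window length. The forecaster is a no-regret algorithm for all windows $m=o(\log^2T/\log\log T)$. Its regret passes from logarithmic to nearly linear along the explicit curve in Eq. 1.

Our results concern the squared loss and the untapered estimator, and we have not optimized the powers of $m$. In particular, Theorem 2 does not give useful numerical values at small windows such as $m=10$. The exact power of $m$, the exact window at which the regret becomes linear, and the best power of $\log T$ in the stochastic case remain open.
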